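# Phase Retrieval with One or Two Coded Diffraction Patterns Can Be Exponentially Unstable at a Fixed Object

Claude

*Autonomous unpublished manuscript*

**Abstract.** One diffraction pattern coded by a random phase mask almost surely determines a real object of finite, non-collinear support, and two patterns determine a complex one. We show that this uniqueness can be exponentially fragile. Let the masks have independent uniform phases on $\mathbb Z^d$, $d\ge2$, and fix an object made of one bright pixel and finitely many sufficiently faint ones. Almost surely its patterns are reproduced exactly by exponentially decaying objects, one centered at each site of a set of density close to one. The proof combines Anderson localization with a Nash–Moser iteration.

In a large frame of $n$ pixels, without a positivity constraint, alternating projection then has order $n$ false fixed points that are nearly orthogonal to the object and have residual at most $\exp(-cn^{1/d})$. For non-collinear support the exponent is sharp up to a factor $\log n$. We also prove that, for $d=2$, no finite number of such masks determines any object of finite, non-collinear support among square-summable objects, even under positivity.

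## 1. Introduction

In coherent diffractive imaging the detector records only intensities, and every exposure damages the sample. One therefore wants to recover the object from as few diffraction patterns as possible. Fannjiang [13] proved that, with random phase masks, one oversampled pattern determines a fixed real object of non-collinear support, and two patterns determine a complex one.

Chen, Fannjiang and Liu [10] studied alternating projection (AP) for these two schemes. They proved local geometric convergence and gave a norm criterion that separates the object from all false fixed points. In their experiments the noise amplification factor is close to one. They left open the problem of an error bound for noisy data.

We ask how good such a bound can be. The starting point is a count. A pattern is equivalent to an autocorrelation, so it supplies one complex equation for each pair of lags $\{k,-k\}$. A complex object has two complex unknowns for each pair of pixels $\{k,-k\}$. On the infinite lattice, two patterns thus form a *square* system, as does one pattern for a real object. The redundancy in a finite frame comes from the vanishing of the object outside the frame, and a rapidly decaying competitor almost satisfies that constraint.

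We turn this count into three results for objects made of one bright pixel and finitely many sufficiently faint ones.

1. Almost surely the square system has infinitely many exact, exponentially localized solutions, which we call *ghosts* (Theorem 2.1).
2. In a large frame of $n$ pixels, AP without positivity has order $n$ false fixed points that pass the norm criterion up to $\exp(-cn^{1/d})$ (Theorem 3.2). A perturbation of the data of that size can ruin the least-squares reconstruction (Corollary 4.1).
3. If the support is non-collinear, a residual below $\exp(-Cn^{1/d}\log n)$ does force an accurate reconstruction (Theorem 4.2).

For these objects, the number of digits of agreement with the data needed to certify a reconstruction is therefore $n^{1/d}$, up to a logarithmic factor. The object is chosen before the masks and stays fixed as the frame grows, so the support constraint is loose. The ghosts depend on the masks.

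A fourth result needs no bright pixel. For $d=2$, every object of finite, non-collinear support almost surely shares any finite number of coded patterns with a continuum of square-summable objects (Corollary 5.4).

### 1.1. Set-up

Let $d\ge2$ and $|j|=\max_i|j_i|$. For a sequence $x$ on $\mathbb Z^d$ put
$$\hat x(\theta)=\sum_jx(j)e^{-2\pi ij\cdot\theta},\quad\theta\in\mathbb T^d=\mathbb R^d/\mathbb Z^d,\qquad x^\star(j)=\overline{x(-j)}.$$
Products of sequences are pixelwise and $*$ is convolution. We write $\delta_p$ for the unit impulse at $p$, and $\delta=\delta_0$. The norm $\|\cdot\|$ is that of $\ell^2$ or $L^2$, and $\operatorname{dist}(x,x')=\min_\phi\|e^{i\phi}x-x'\|$. The *rank* of a finitely supported object is the dimension of the convex hull of its support.

A *random mask* $\mu$ has independent entries, uniform on the unit circle, at all sites of $\mathbb Z^d$. The frame is $\mathcal M=\{|j|\le M\}$. It has $n=(2M+1)^d$ pixels and contains the support of the object $x_0$. We use the two schemes of [10].

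* **One-pattern case:** one mask $\mu_1$, a real object, and $\mathcal X=\mathbb R^{\mathcal M}$.
* **Two-pattern case:** independent masks $\mu_1,\mu_2$, and $\mathcal X=\mathbb C^{\mathcal M}$.

The vector $A^*x$ lists the values of each $\widehat{\mu_lx}$ on the grid $(4M+1)^{-1}\mathbb Z^d/\mathbb Z^d$, scaled so that $A^*$ is an isometry. The data, the residual and the AP map are
$$b=|A^*x_0|,\qquad r(x)=\big\||A^*x|-b\big\|,\qquad\mathcal F(x)=\Pi A\Big(b\,\frac{A^*x}{|A^*x|}\Big).$$
Here $\Pi$ is the real part in the one-pattern case and the identity in the two-pattern case.

Let $\Phi_l(x)=(\mu_lx)*(\mu_lx)^\star$, whose transform is $|\widehat{\mu_lx}|^2$. For $x\in\mathcal X$ it is supported in $\{|j|\le2M\}$, so the discrete Parseval identity gives
$$\|\Phi_l(x)-\Phi_l(x_0)\|\le\sqrt2\,(\|x\|_1+\|x_0\|_1)\,r(x).\tag{1.1}$$

**Proposition 1.1** ([13, Theorems 2, 3 and 6]). *Let $x_0$ be finitely supported of rank at least 2. Almost surely:*

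*(a) each Laurent polynomial $\sum_j\mu_l(j)x_0(j)z^j$ is irreducible up to monomial factors;*

*(b) in either scheme, $x\in\mathcal X$ and $r(x)=0$ imply $\operatorname{dist}(x,x_0)=0$.*

We also use the Łojasiewicz inequality: if a real-analytic function $f$ has a nonempty zero set $V$, then on each compact set $|f|\ge c\operatorname{dist}(\cdot,V)^N$ for some $c,N>0$.

### 1.2. Other literature

With $O(\log n)$ random masks of non-constant modulus, a fixed object is recovered exactly [14], and recovery is stable with polylogarithmic noise amplification [8]. Our lower bound concerns the minimal schemes of [10, 13].

Exponential instability is known for certain frame and Gabor measurements [7, 2]. Barnett, Epstein, Greengard and Magland [5] showed that a loose support constraint destroys Lipschitz stability for the unmasked Fourier transform, because of the translation ambiguity. These results concern deterministic measurements. Random masks are meant to remove such ambiguities for each fixed object, though not for all objects at once [9]. We know of no earlier superpolynomial lower bound at an object that is independent of the masks.

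Our linear estimate is a form of the fractional moment method of Aizenman and Molchanov [1], in the unitary version of Joye [16]. Combining localization with a Newton scheme goes back to Albanese and Fröhlich [3], Craig and Wayne [11], and Bourgain and Wang [6]. What is new is the reduction of phase retrieval to this setting.

Section 5 follows the pattern of convex integration [17, 12]. The nearest results there concern Pauli's problem: approximate prescription of moduli [4] and uncountable families of partners [15].

Section 2 constructs the ghosts. Section 3 treats the fixed points of AP, Section 4 noise, and Section 5 any finite number of patterns.

## 2. Ghosts

For $\tau\ge0$ define
$$[u]_{\tau,k}=\sum_j|u(j)|^{1/2}e^{\tau|j-k|},\qquad[u]_\tau=[u]_{\tau,0}.$$

**Theorem 2.1.** *For every $d\ge2$ and $\alpha\in(0,1)$ there is $\epsilon\in(0,1/30]$ with the following property. In either scheme, let $\sigma>0$ and let $x_0$ be finitely supported with*
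$$[x_0-\delta]_{\sigma+1}\le\epsilon.\tag{2.1}$$
*Then almost surely there is a set $G\subset\mathbb Z^d\setminus\{0\}$ with $\liminf_{M\to\infty}|G\cap\mathcal M|/n\ge1-\alpha$ such that for each $p\in G$ there is a sequence $x_p$ satisfying*
$$|\widehat{\mu_lx_p}|=|\widehat{\mu_lx_0}|\ \text{ on }\mathbb T^d\text{ for every mask},\qquad\sum_j|x_p(j)-\delta_p(j)|\,e^{2\sigma|j-p|}\le\frac1{900}.\tag{2.2}$$
*In the one-pattern case $x_p$ is real.*

**Remark 2.2.** Condition (2.1) holds for $x_0=\delta+tv$, where $v$ is any finitely supported image and $t$ is small. An example of rank 2 is $\delta+t\delta_{e_1}+t\delta_{e_2}$. The theorem says that the patterns, even when known exactly on the whole torus, do not determine where the bright pixel is.

### 2.1. The square system

In the one-pattern case put $\mu_2=\overline{\mu_1}$. For real $x$ we have $\Phi_2(x)=\overline{\Phi_1(x)}$, so this adds no data. In both cases
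$$\nu=\mu_2\overline{\mu_1}$$
has independent uniform entries.

The functional $[\cdot]_\tau$ is subadditive and defines a complete metric. It is unchanged by $\star$ and by unimodular multipliers, and
$$[cu]_\tau=|c|^{1/2}[u]_\tau,\qquad[u*v]_{\tau,k}\le[u]_\tau[v]_{\tau,k},\qquad\sum_j|u(j)|e^{2\tau|j|}\le[u]_\tau^2.$$
For a pair of sequences, $[\cdot]_\tau$ means the sum over the two components.

Let $\mathcal H$ be the real vector space of pairs $h=(h_1,h_2)$ with $h_l^\star=h_l$ and $h_1(0)=h_2(0)$. Let $\mathcal H_k$ consist of the pairs supported on $\{k,-k\}$, and let $h^k\in\mathcal H_k$ be the restriction of $h$. The map $\Phi=(\Phi_1,\Phi_2)$ takes values in $\mathcal H$, and
$$\Phi(x+\xi)=\Phi(x)+\Lambda_x\xi+\Phi(\xi),\qquad(\Lambda_x\xi)_l=(\mu_lx)^\star*(\mu_l\xi)+(\mu_lx)*(\mu_l\xi)^\star.$$
We have
$$[\Lambda_x\xi]_\tau\le4[x]_\tau[\xi]_\tau,\qquad[\Phi(\xi)]_\tau\le2[\xi]_\tau^2.\tag{2.3}$$

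At $x=\delta$ the operator $\Lambda_x$ splits into $2\times2$ blocks, with determinants of modulus $|\nu(k)\nu(-k)-\nu(0)^2|$. These come arbitrarily close to zero, so the inverse function theorem does not apply.

### 2.2. The linearized problem

The next proposition is the localization estimate. Its proof, which follows [1, 16], is in Appendix A.

**Proposition 2.3.** *Let $Q\subset\mathbb Z^d$ be finite. Let $g\in\mathbb C^Q$ and the matrix $T$ be deterministic, with*
$$\sum_{j\ne j'}|T(j,j')|^{1/2}e^{\tau|j-j'|}\le\tfrac16\quad\text{for each }j'\in Q.$$
*If $\nu$ has independent uniform unimodular entries, then $u-T(\nu u)=g$ almost surely has a unique solution, and $\mathbb E[u]_{\tau,k}\le6[g]_{\tau,k}$ for every $k$.*

For $k\ne0$ let $Q_k=\{j:|j-k|\le|k|/4\}$. This cube is disjoint from $Q_{-k}\cup\{0\}$.

**Proposition 2.4.** *Let $k\neq0$. Condition on the masks outside $Q_k$, and suppose $\mu_1(0)=\mu_2(0)=1$. Let $x$ be determined by these values, vanish on $Q_k$, and satisfy $[x-\delta]_\tau\le1/30$.*

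*Then there are a real-linear map $P_k$ from $\mathcal H_k$ to sequences supported in $Q_k\cup Q_{-k}$, and a random variable $Y_k\ge0$, such that for $h\in\mathcal H_k$ and $0\le t\le\tau$,*
$$[P_kh]_t\le Y_k[h]_t,\qquad[\Lambda_xP_kh-h]_t\le2Y_k\,e^{-(\tau-t)|k|/4}[h]_t.\tag{2.4}$$
*The conditional expectation of $Y_k$ is at most an absolute constant $C_0$. Both $P_k$ and $Y_k$ depend only on $\mu_1x$, $\mu_2x$ and the masks on $Q_k\cup Q_{-k}$. If $x=\delta$, then $\Lambda_xP_kh=h$.*

*Proof.* Write $Q=Q_k$, $y_l=\mu_lx$ and $\check\nu(j)=\nu(-j)$. By the Neumann series, the convolution inverses satisfy $[y_l^{-1}-\delta]_\tau\le1/29$. Hence
$$\kappa_1=y_1*(y_1^\star)^{-1},\qquad\kappa_2=y_2^\star*y_2^{-1}$$
satisfy $[\kappa_l-\delta]_\tau\le2/29$. For $h_l=c_l\delta_k+\overline{c_l}\,\delta_{-k}$ put
$$g_1=c_1(y_1^\star)^{-1}*\delta_k,\qquad g_2=c_2\,y_2^{-1}*\delta_k.$$
We seek $u,\psi$ supported in $Q$ for which
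$$\rho_1=u+\kappa_1*(\check\nu\psi)-g_1,\qquad\rho_2=\psi+\kappa_2*(\nu u)-g_2$$
both vanish on $Q$.

Let $S_l$ be the matrix $(\kappa_l(j-j'))_{j,j'\in Q}$. With all vectors restricted to $Q$, the equations become
$$\psi=g_2-S_2(\nu u),\qquad u-T(\nu u)=g_1-S_1(\check\nu g_2),\qquad T=S_1\operatorname{diag}(\check\nu)S_2.$$
Under the conditioning, $T$ and the right side of the equation for $u$ are deterministic. The off-diagonal sums of $T$ are at most $(31/29)^2-1<1/6$, so Proposition 2.3 applies.

Define $Y_k$ as the sum of
$$[u]_{\tau,k}+[\psi]_{\tau,k}+[\rho_1]_{\tau,k}+[\rho_2]_{\tau,k}\tag{2.5}$$
over the two choices $c=(1,0)$ and $c=(0,1)$. Then $\mathbb EY_k\le C_0$. By linearity, (2.5) is at most $Y_k(|c_1|^{1/2}+|c_2|^{1/2})$ for general $c$.

Set $P_kh=\xi=\overline{\mu_1}\,u+\overline{\mu_2}\,\psi^\star$. Then $\mu_1\xi=u+(\check\nu\psi)^\star$ and $\mu_2\xi=\nu u+\psi^\star$. Therefore $(\Lambda_x\xi)_l=w_l+w_l^\star$, where
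$$w_1=y_1^\star*u+y_1*(\check\nu\psi)=c_1\delta_k+y_1^\star*\rho_1,$$
$$w_2=y_2^\star*(\nu u)+y_2*\psi=c_2\delta_k+y_2*\rho_2.$$
We have $[h]_t=2e^{t|k|}(|c_1|^{1/2}+|c_2|^{1/2})$, and $[v]_t\le e^{t|k|}[v]_{\tau,k}$ for every $v$. Since $\rho_l$ vanishes on $Q$, also
$$[\rho_l]_t\le e^{t|k|}e^{-(\tau-t)|k|/4}[\rho_l]_{\tau,k}.$$
These give (2.4). If $x=\delta$, then $\kappa_l=\delta$ and $g_l=c_l\delta_k$, so $\rho_l=0$. ∎

### 2.3. The iteration

Proposition 2.4 needs a base point that is independent of the masks on $Q_k$, whereas a ghost depends on all the masks. We therefore linearize the equations at lag $k$ around an early iterate that has not yet used the masks on $Q_k$.

*Proof of Theorem 2.1.* **Constants.** Choose an integer $K\ge3$ so large that
$$\sum_{k\ne0}\frac{C_0}{K|k|^{d+1}}\le\alpha,\qquad2Ks^{d+1}e^{-\sqrt s/4}\le\tfrac16\quad\text{for all }s\ge4K^2.\tag{2.6}$$
Put $B_m=\sum_{q\ge m}6Kq^{2d+2}(3/4)^{q-K}$. Since $B_m$ decays exponentially, we can choose $\epsilon>0$ with
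$$4\epsilon B_m\,K(2m+2)^{2d+2}\le\tfrac16\quad\text{for all }m\ge K.\tag{2.7}$$
In particular $\epsilon\le\epsilon B_K\le1/30$. Let
$$\sigma_q=\sigma+1/q,\qquad m(k)=\max\big(K,\lfloor\sqrt{|k|}/2\rfloor\big).$$

**Centering.** Let $x_0$ be supported in $\{|j|\le R\}$, with $R\ge1$, and condition on the masks in this cube. This fixes the target $\Phi(x_0)$. By (2.1),
$$[\Phi(x_0)-(\delta,\delta)]_{\sigma+1}\le6\epsilon.\tag{2.8}$$

Fix $p$ with $|p|\ge2R$ and move the origin to $p$. Multiply each mask by a constant so that $\mu_l(0)=1$. Neither operation changes the target. The conditioned cube is now $Z=\{|j+p|\le R\}$.

Any $j,j'\in Z$ satisfy $|j+j'|\ge2R\ge|j-j'|$. Any $j\in Q_k$ and $j'\in Q_{-k}$ satisfy $|j+j'|<|j-j'|$. So from each nonzero pair $\{k,-k\}$ we can select a representative $k$ with $Q_k\cap Z=\emptyset$. Sums over $k$ below run over these representatives and $k=0$.

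**The iterates.** Start from $x^{(K)}=\delta$. For $q\ge K$ set
$$h^{(q)}=\Phi(x_0)-\Phi(x^{(q)}),\qquad\xi^{(q)}=\Pi\sum_{|k|\le q^2}P_k(h^{(q)})^k,\qquad x^{(q+1)}=x^{(q)}+\xi^{(q)}.$$
For $k\neq0$, $P_k$ and $Y_k$ come from Proposition 2.4 with $x=x^{(m(k))}$ and $\tau=\sigma_{m(k)}$. If its smallness hypothesis fails, we set both to zero. For $k=0$ we put $P_0h=\frac12h_1(0)\delta$ and $Y_0=1$, so that $\Lambda_\delta P_0h=h$.

The definition is not circular, because $|k|\le q^2$ implies $m(k)\le q$. By induction, $x^{(q)}$ is supported in $\{|j|\le\frac54q^2\}$ and depends only on the masks there and on $Z$. If $m(k)>K$, then $\frac54m(k)^2\le\frac5{16}|k|$, so this cube misses $Q_k$ when $q=m(k)$. If $m(k)=K$, the base point is $\delta$. The other hypotheses of Proposition 2.4 therefore hold, and $\mathbb EY_k\le C_0$.

By Markov's inequality and (2.6), the event
$$\mathcal G_p=\{Y_k\le K|k|^{d+1}\text{ for all }k\ne0\}$$
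has probability at least $1-\alpha$.

**Convergence.** We show that on $\mathcal G_p$
$$E_q:=[h^{(q)}]_{\sigma_q}\le6\epsilon(3/4)^{q-K}.\tag{2.9}$$
For $q=K$ this follows from (2.8). Suppose it holds up to $q$. Since $[\xi^{(s)}]_{\sigma_s}\le Ks^{2d+2}E_s$, we have
$$[x^{(s)}-x^{(m)}]_{\sigma_s}\le\epsilon B_m\qquad(K\le m\le s\le q+1).\tag{2.10}$$
In particular, the smallness hypothesis holds at every base point used so far.

We claim that
$$[\Lambda_{x^{(q)}}P_kh-h]_t\le\tfrac13[h]_t\qquad(h\in\mathcal H_k,\ |k|\le q^2,\ 0\le t\le\sigma_q).\tag{2.11}$$
Let $m=m(k)$, and first replace $x^{(q)}$ by $x^{(m)}$.

* If $m=K$, the left side is then zero.
* If $m>K$, then $|k|\ge4K^2$ and $\sigma_m-t\ge1/m-1/q\ge|k|^{-1/2}$. By (2.4) and (2.6), the left side is then at most $\frac16[h]_t$.

By (2.3) and (2.10), the replacement costs at most $4\epsilon B_mY_k[h]_t$. As $|k|<(2m+2)^2$, this is at most $\frac16[h]_t$ by (2.7). This proves (2.11).

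Let $h'$ be the part of $h^{(q)}$ in $\{|k|\le q^2\}$ and $h''$ the rest. Then
$$h^{(q+1)}=(h'-\Lambda_{x^{(q)}}\xi^{(q)})+h''-\Phi(\xi^{(q)}).$$
We estimate the three terms in $[\cdot]_{\sigma_{q+1}}$.

In the two-pattern case, (2.11) bounds the first term by $\frac13[h']_{\sigma_q}$. In the one-pattern case let $J(h_1,h_2)=(\overline{h_2},\overline{h_1})$. Since $x_0$ and $x^{(q)}$ are real, $Jh'=h'$ and $\Lambda_{x^{(q)}}\overline\xi=J\Lambda_{x^{(q)}}\xi$. Taking the real part thus changes an error $\rho$ into $\frac12(\rho+J\rho)$, at the cost of a factor $\sqrt2$. In both cases the first term is at most $\frac12[h']_{\sigma_q}$.

The second term is at most $e^{-q/(q+1)}[h'']_{\sigma_q}\le\frac12[h'']_{\sigma_q}$. By (2.3) and (2.7), the third is at most $2\epsilon B_qKq^{2d+2}E_q\le E_q/4$. Hence $E_{q+1}\le\frac34E_q$, which proves (2.9).

By (2.10), the iterates converge in $[\cdot]_\sigma$ to some $x$ with $[x-\delta]_\sigma\le1/30$. By (2.9), $\Phi(x)=\Phi(x_0)$. In the original coordinates this is a sequence $x_p$ satisfying (2.2). For later use, we let $q\to\infty$ in (2.11):
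$$[\Lambda_xP_kh-h]_t\le\tfrac13[h]_t\qquad(h\in\mathcal H_k,\ 0\le t\le\sigma).\tag{2.12}$$

**Density.** Let $G$ be the set of $p$ with $|p|\ge2R$ for which $\mathcal G_p$ occurs. Under our conditioning, the variable $Y_k$ attached to $p$ depends only on the masks within distance $2|k|$ of $p$.

The number of $p\in\mathcal M$ that fail at some $|k|\le\sqrt M$ therefore has mean at most $\alpha n$ and variance $O(nM^{d/2})$. The number that fail at some $|k|>\sqrt M$ has mean $O(nM^{-1/2})$. By the inequalities of Chebyshev and Markov, the failing fraction exceeds $\alpha+2M^{-1/4}$ with probability $O(M^{-1/4})$.

Apply the Borel–Cantelli lemma along $M=s^8$, $s\in\mathbb N$. Consecutive terms have ratio tending to one, so the density bound follows for the full sequence. ∎

## 3. Fixed points

By [10, Proposition 4.2], a fixed point $x_*$ of AP solves the phase retrieval problem exactly when $\|x_*\|=\|b\|$. We show that false fixed points can miss this equality by an exponentially small amount. The first step is that each ghost is only polynomially ill-conditioned.

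**Proposition 3.1.** *Let $M\ge1/\sigma$, $p\in G$, $|p|\le M/2$ and $x=x_p$. If $\xi\in\mathbb C^{\mathcal M}$ and $\operatorname{Im}\sum_j\overline{x(j)}\xi(j)=0$, then*
$$\|\xi\|\le CM^{4d+2}\|\Lambda_x\xi\|,$$
*where $C$ depends only on $d$ and $\alpha$.*

*Proof.* Use coordinates centered at $p$. Put $t=1/M$ and $Ph=\sum_kP_kh^k$. Then
$$[Ph]_0\le\sup_k\big(Y_ke^{-t|k|}\big)\,[h]_t\le CM^{d+1}[h]_t,$$
and (2.12) gives $[h-\Lambda_xPh]_t\le\frac13[h]_t$. So for $h\in\mathcal H$ with $[h]_t<\infty$, the sequence $\eta=P\sum_{s\ge0}(I-\Lambda_xP)^sh$ solves $\Lambda_x\eta=h$, with $[\eta]_0\le CM^{d+1}[h]_t$.

Take $h=((\Lambda_x(-i\xi))_1,0)$. It belongs to $\mathcal H$ by the hypothesis on $\xi$, and $[h]_t\le Cn\|\xi\|^{1/2}$. Thus
$$\|\eta\|\le[\eta]_0^2\le CM^{4d+2}\|\xi\|.$$

By (2.2), $|\widehat{\mu_lx}|\ge1/2$. Let $\omega_l=\widehat{\mu_lx}/|\widehat{\mu_lx}|$, and define real functions by
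$$\overline{\omega_l}\,\widehat{\mu_l\xi}=a_l+ic_l,\qquad\overline{\omega_l}\,\widehat{\mu_l\eta}=a_l'+ic_l'.$$
The transform of $(\Lambda_x\xi)_l$ is $2|\widehat{\mu_lx}|\,a_l$, so $\|a_l\|\le\|\Lambda_x\xi\|$. The equation $\Lambda_x\eta=h$ says that $a_1'=c_1$ and $a_2'=0$.

Compute $\operatorname{Im}\sum_j\overline{\xi(j)}\eta(j)$ by Parseval's identity, once with each mask. This gives
$$\int(a_1c_1'-c_1^2)=\int a_2c_2'.$$
Hence $\|c_1\|^2\le2\|\Lambda_x\xi\|\,\|\eta\|$. Since $\|\xi\|^2=\|a_1\|^2+\|c_1\|^2$ and $\|a_1\|\le\|\xi\|$, the claim follows. ∎

**Theorem 3.2.** *Under the hypotheses of Theorem 2.1, the following holds almost surely for all large $M$. There are at least $(1-\alpha-o(1))2^{-d}n$ fixed points $x_*\in\mathcal X$ of $\mathcal F$, at distance at least $1.4$ from $x_0$ and from one another, that are local minimizers of $r$ and satisfy*
$$\|b\|^2-\|x_*\|^2=r(x_*)^2\le e^{-2\sigma M}.$$

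*Proof.* Take $p\in G$ with $|p|\le M/2$. Let $x=x_p$, and let $\tilde x\in\mathcal X$ be its restriction to $\mathcal M$. By (2.2),
$$r(\tilde x)\le\|x-\tilde x\|_1\le e^{-\sigma M}/900.\tag{3.1}$$
Consider the ball
$$D=\Big\{\tilde x+\xi:\ \xi\in\mathcal X,\ \operatorname{Im}\sum_j\overline{\tilde x(j)}\xi(j)=0,\ \|\xi\|\le e^{-\sigma M/2}\Big\}.$$
Since $\Phi(x)=\Phi(x_0)$, expanding at $x$ gives
$$\|\Phi(\tilde x+\xi)-\Phi(x_0)-\Lambda_x\xi\|\le Cne^{-\sigma M}\quad\text{on }D.$$
The $\ell^1$ norm is bounded on $D$, uniformly in $M$. By (1.1) and Proposition 3.1, on the relative boundary of $D$ we have
$$r\ge cM^{-4d-2}e^{-\sigma M/2}-Cne^{-\sigma M}>r(\tilde x)$$
for large $M$, uniformly in $p$. Hence $r$ attains its minimum over $D$ at a relatively interior point $x_*$.

In the real case $D$ is a ball of $\mathcal X$. In the complex case every point near $x_*$ is brought into $D$ by a small global phase rotation, which preserves $r$. So in both cases $x_*$ is a local minimizer of $r$ on $\mathcal X$.

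No entry of $A^*x_*$ vanishes, since $\|x_*-\delta_p\|_1<1$. The gradient of $r^2/2$ on $\mathcal X$ at $x_*$ is therefore $x_*-\mathcal F(x_*)$, and it is zero. Pairing this equation with $x_*$ gives $\|x_*\|^2=b^\top|A^*x_*|$. It follows that $r(x_*)^2=\|b\|^2-\|x_*\|^2$, and (3.1) gives the bound.

Finally, $\|x_*-\delta_p\|\le1/900+o(1)$ and $\|x_0-\delta\|\le1/900$, which gives the separation. The count follows from the density of $G$. ∎

## 4. Noise stability

**Corollary 4.1.** *Under the hypotheses of Theorem 2.1, the following hold almost surely for all large $M$.*

*(a) If $\beta>0$ and $\operatorname{dist}(x,x_0)\le C_M\,r(x)^\beta$ for all fixed points $x$ of AP, then $C_M\ge e^{\beta\sigma M}$.*

*(b) There are data $b'$ with $\|b'-b\|\le e^{-\sigma M}$ for which every global minimizer of $\||A^*x|-b'\|$ on $\mathcal X$ has $\operatorname{dist}(x,x_0)\ge1.4$.*

*Proof.* Part (a) follows from Theorem 3.2. For (b), Proposition 1.1(b) and Fubini's theorem show that, almost surely, Lebesgue-almost every element of $\mathcal X$ is determined by its data up to phase. Choose such an $x'$ within $e^{-\sigma M}/2$ of the truncated ghost in (3.1), and put $b'=|A^*x'|$. ∎

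We now show that the exponent $M$ is sharp up to a logarithm.

**Theorem 4.2.** *In either scheme, let $x_0$ be finitely supported of rank at least 2, with $|x_0(0)|>\sum_{j\ne0}|x_0(j)|$. Almost surely there is $C<\infty$, depending on $x_0$ and the masks, such that for all large $M$ and all $x\in\mathcal X$,*
$$r(x)\le e^{-CM\log M}\quad\Longrightarrow\quad\operatorname{dist}(x,x_0)\le1/M.$$

*Proof.* Let $x_0$ be supported in $\{|j|\le R\}$. Suppose $r(x)\le M^{-5aM}$, where $a\ge2$ will be chosen in Step 2, and put $W=M^{2a}$. Constants below do not depend on $M$ or $x$.

Fix a measured pattern and write $y=\mu_lx$, $y_0=\mu_lx_0$. Since $\|x\|\le\|x_0\|+1$, (1.1) gives
$$W^{2M}\,\|y*y^\star-y_0*y_0^\star\|_1\le CnM^{-aM}=o(1).\tag{4.1}$$

**Step 1: $y$ is concentrated in a cube of radius $4R$.** Write $j=(j_1,j')$, fix $\theta'\in\mathbb T^{d-1}$, and put
$$f(z)=\sum_jy(j)\,z^{j_1}e^{-2\pi ij'\cdot\theta'},\qquad F(z)=f(z)\,\overline{f(1/\bar z)}.$$
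The function $F$ is obtained from $y*y^\star$ in the same way as $f$ is from $y$. By (4.1) and the dominance of $x_0(0)$,
$$0<c\le F\le C\ \text{ on }|z|=1,\qquad|F|\le CW^{2R}\ \text{ on }|z|=W.$$

Factor $f$ over its at most $2M$ nonzero roots:
$$f(z)=\kappa z^{m}\prod_{|\zeta|>1}(1-z/\zeta)\prod_{0<|\zeta|<1}(1-\zeta/z).$$
The integer $m$ is the winding number of $f$ on the unit circle. By continuity it does not depend on $\theta'$.

Let $s_\zeta=\min(|\zeta|,1/|\zeta|)$. Comparing the means of $\log|F|$ on the two circles gives
$$\sum_\zeta\log_+(Ws_\zeta)\le2R\log W+C.$$
For large $M$, at most $4R$ roots therefore have $s_\zeta\ge W^{-1/2}$. The factors of the other roots have product $1+O(M^{1-a})$ on the unit circle. So $f$ is there within $O(M^{1-a})$ of a Laurent polynomial with exponents in $[m-4R,m+4R]$.

By Parseval's identity, the part of $y$ with $|j_1-m|>4R$ has norm $O(M^{1-a})$. Repeating the argument in each coordinate, we find a cube of radius $4R$ such that the restriction $y'$ of $y$ to it satisfies $\|y-y'\|=O(M^{1-a})$.

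**Step 2: $y$ is near a translate of $y_0$ or $y_0^\star$.** Translate the cube to the origin. Then $y'$ lies in a fixed ball of a fixed finite-dimensional space that contains $y_0$, and
$$\|y'*y'^\star-y_0*y_0^\star\|=O(M^{1-a}).$$
By the Łojasiewicz inequality, $y'$ is within $O(M^{\beta(1-a)})$ of a finitely supported sequence with exactly the autocorrelation of $y_0$. Here $\beta\in(0,1]$ does not depend on $a$.

By Proposition 1.1(a) and unique factorization, that sequence is a unimodular multiple of a translate of $y_0$ or $y_0^\star$. Choose $a$ with $\beta(a-1)\ge d+2$ for each mask. Then, up to phase, $x$ is within $O(M^{-d-2})$ of one of the candidates
$$X_l^{p,+}=\overline{\mu_l}\,\big(\delta_p*(\mu_lx_0)\big),\qquad X_l^{p,-}=\overline{\mu_l}\,\big(\delta_p*(\mu_lx_0)^\star\big).$$
A candidate has its largest entry at $p$, by a fixed margin. Hence $p\in\mathcal M$, and in the two-pattern case both masks give the same $p$.

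**Step 3: the candidate is $x_0$.** For $(p,\pm)\ne(0,+)$, choose $j\in\operatorname{supp}x_0\setminus\{0,p\}$. This is possible because the support has at least three points. The ratio $X_l^{p,\pm}(p\pm j)/X_l^{p,\pm}(p)$ has modulus bounded below. Up to a deterministic factor it equals
$$\frac{\mu_l(j)\mu_l(p)}{\mu_l(p+j)\mu_l(0)}\qquad\text{or}\qquad\frac{\mu_l(p)\mu_l(0)}{\mu_l(p-j)\mu_l(j)},$$
respectively. In each case $\mu_l(0)$ occurs with a nonzero exponent, so the phase of the ratio is uniform.

In the one-pattern case, the ratio is within $t$ of the real axis with probability $O(t)$. In the two-pattern case, compare it with the ratio at the same two sites for either candidate $X_{3-l}^{p,\pm}$. By independence, the two ratios are within $t$ of each other with probability $O(t)$.

Take $t=(1+|p|)^{-d-1}$ and apply the Borel–Cantelli lemma. Almost surely all these discrepancies are at least $c(1+|p|)^{-d-1}$, for a random $c>0$. Any nontrivial candidate in Step 2 would have a discrepancy $O(M^{-d-2})$ with $|p|\le M$, which is impossible for large $M$. So the candidate is $X_l^{0,+}=x_0$, and the theorem holds with $C=5a$. ∎

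**Corollary 4.3.** *If $x_0$ satisfies the hypotheses of Theorem 2.1 and has rank at least 2, then almost surely, for a random $C<\infty$ and all large $M$,*
$$e^{-CM\log M}\le\inf\{r(x):x\in\mathcal X,\ \operatorname{dist}(x,x_0)\ge1\}\le e^{-\sigma M}.$$

*Proof.* Condition (2.1) gives $\|x_0-\delta\|_1\le1/900$, so Theorem 4.2 applies. Combine it with Theorem 3.2. ∎

## 5. Finitely many patterns

Let $\mu_1,\dots,\mu_L$ now be any finite family of independent random masks. If competitors need only be square-summable, the count in Section 1 is no longer an obstruction.

We use just one property of the masks. For every finite $\Sigma\subset\mathbb Z^d$, every $L$-tuple of unimodular arrays on $\Sigma$ is approximated arbitrarily well by $(\mu_l(t+\cdot))_l$, with $|t|$ arbitrarily large. This holds almost surely, by the second Borel–Cantelli lemma applied to a countable dense family of arrays. We assume it throughout this section.

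Call a continuous function $g\ge0$ on $\mathbb T^d$ *admissible* if $g\ge cD$ for some $c>0$, where $D=\operatorname{dist}(\cdot,Z)^N$, the set $Z$ is finite and nonempty, and $N\ge1$ is an integer. Finitely many admissible functions can share the same $Z$ and $N$.

Let $\mathcal S$ be the space of finitely supported sequences. Let $\mathcal I\subset\mathcal S$ consist of those whose transforms vanish to order at least $N$ on $Z$. It is translation invariant and has finite codimension, and $\|u\|_D=\sup|\hat u|/D$ is a norm on it. A *design* is a tuple $y_1,\dots,y_L\in\mathcal I$ with $|y_1|=\dots=|y_L|$ at every pixel.

**Proposition 5.1.** *For every design, every $\varepsilon>0$ and every finite set $\Omega$, there is a nonnegative $w\in\mathcal S$ that vanishes on $\Omega$ and satisfies*
$$|\widehat{\mu_lw}|\le|\hat y_l|+\varepsilon D\quad(l\le L),\qquad\|w\|\ge\|y_1\|-\varepsilon.$$

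*Proof.* On the common support $\Sigma$ write $y_l=\mu_l^\circ w^\circ$, with $w^\circ>0$ and $|\mu_l^\circ|=1$. The real-linear map
$$\Gamma:\mathbb R^\Sigma\to(\mathcal S/\mathcal I)^L,\qquad\Gamma w=(\mu_l^\circ w+\mathcal I)_l,$$
annihilates $w^\circ$. We first modify the design so that $\Gamma$ is onto.

If it is not onto, there are complex-linear functionals $\phi_l$ on $\mathcal S/\mathcal I$, not all zero, with $\operatorname{Re}\sum_l\phi_l(\mu_l^\circ w)=0$ for all $w$. Fix $u\in\mathcal I$ with $u(0)>0$. A nonzero $\phi_l$ annihilates every translate of $u$. Since a product of nonzero Laurent polynomials is nonzero, the sequence $j\mapsto\phi_l(\delta_j)$ cannot be finitely supported.

Choose $j$ with some $\phi_l(\delta_j)\neq0$, so remote that $\delta_j*u$ vanishes on $\Sigma$. Add $\varepsilon'\gamma_l\,\delta_j*u$ to $y_l$, where $\varepsilon'>0$, $|\gamma_l|=1$ and $\gamma_l\phi_l(\delta_j)=|\phi_l(\delta_j)|$. The result is again a design. The new range of $\Gamma$ contains the old one and also $\Gamma\delta_j$, on which $\operatorname{Re}\sum_l\phi_l$ is positive. After finitely many steps $\Gamma$ is onto. The design has changed arbitrarily little in $\|\cdot\|_D$, and its $\ell^2$ norm has not decreased.

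Now replace $\mu_l^\circ$ by a close approximation $\mu_l(t+\cdot)$, with $(t+\Sigma)\cap\Omega=\emptyset$. By surjectivity, the perturbed map has a null vector $w'$ as close to $w^\circ$ as we wish, and in particular positive. The sequences $\mu_l(t+\cdot)w'$ belong to the finite-dimensional space $\mathcal I\cap\mathbb C^\Sigma$, so they are close to $y_l$ in $\|\cdot\|_D$. Take $w=\delta_t*w'$. ∎

**Proposition 5.2.** *Let $g_1,\dots,g_L$ be admissible and $\gamma,\beta>0$. Suppose each set $\{g_l>\gamma\}$ has measure greater than $\beta$. For every finite $\Omega$ there is a nonnegative $w\in\mathcal S$ that vanishes on $\Omega$ and satisfies*
$$|\widehat{\mu_lw}|\le g_l/2\quad(l\le L),\qquad\|w\|^2\ge\gamma^2\beta/40.$$

*Proof.* Take a small closed dyadic cube $H$ and put $J=\lceil\beta/|H|\rceil$. Each open set $\{g_l>\gamma\}\setminus Z$ then contains $J$ translates $\theta_{l,s}+H$ with disjoint interiors. Choose a continuous $\chi$, supported in the interior of $H$, with $0\le\chi\le\gamma/4$ and $\|\chi\|^2\ge\gamma^2|H|/20$.

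The finite set $Z'=\bigcup_{l,s}(Z-\theta_{l,s})$ misses $H$. The trigonometric polynomial
$$V(\theta)=\prod_{z\in Z'}\Big(\sum_{a=1}^d\sin^2\pi(\theta_a-z_a)\Big)^N$$
vanishes only on $Z'$, and $V(\cdot-\theta_{l,s})\le CD$. Approximating $\chi/V$ uniformly by trigonometric polynomials, we find $u\in\mathcal S$ with $|\hat u-\chi|\le\varepsilon V$.

Choose $t_1,\dots,t_J$ so that the sets $t_s+\operatorname{supp}u$ are disjoint, and define
$$\hat y_l(\theta)=\sum_{s=1}^Je^{-2\pi it_s\cdot\theta}\,\hat u(\theta-\theta_{l,s}).$$
Then $y_l\in\mathcal I$ and $|y_l|=\sum_s|u(\cdot-t_s)|$, so this is a design. For small $\varepsilon$,
$$|\hat y_l|\le g_l/4+CJ\varepsilon D\le g_l/3,\qquad\|y_l\|^2=J\|u\|^2\ge\gamma^2\beta/30.$$
Apply Proposition 5.1. ∎

**Theorem 5.3.** *Almost surely the following holds. Let $b_1,\dots,b_L$ be any admissible functions with equal $L^2$ norms. Let $z\in\mathcal S$ satisfy $|\widehat{\mu_lz}|\le\lambda b_l$ for all $l$ and some $\lambda<1$, and let $\Omega$ be finite. Then there is a nonnegative $w\in\ell^2(\mathbb Z^d)$, vanishing on $\Omega$, with*
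$$|\widehat{\mu_l(z+w)}|=b_l\quad\text{almost everywhere},\qquad l=1,\dots,L.$$

*Proof.* Normalize $\|b_l\|=1$ and put $B=\max_l\|b_l\|_\infty$. Let $\Delta=1-\|z\|>0$. The functions $g_l=b_l-|\widehat{\mu_lz}|$ are admissible and at most $B$, and $\|g_l\|\ge\Delta$. So $\{g_l>\Delta/2\}$ has measure at least $3\Delta^2/(4B^2)$.

Proposition 5.2 gives a nonnegative $w_1\in\mathcal S$, vanishing on $\Omega\cup\operatorname{supp}z$, with
$$|\widehat{\mu_l(z+w_1)}|\le\frac{1+\lambda}2\,b_l,\qquad\|w_1\|^2\ge\frac{\Delta^4}{320B^2}.$$
Repeat with $z+w_1$ in place of $z$, and continue.

The increments have disjoint supports and total squared norm at most one. Their sum therefore converges to some $w$, and the successive values of $\Delta$ tend to zero. Thus $\|z+w\|=1$, while $|\widehat{\mu_l(z+w)}|\le b_l$ almost everywhere. Equality of the $L^2$ norms forces equality almost everywhere. ∎

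**Corollary 5.4.** *Let $d=2$ and let $x_0$ be finitely supported of rank 2. Almost surely, for every $\lambda\in[0,1)$ and every frame containing its support, there is $x\in\ell^2(\mathbb Z^2)$ that equals $\lambda x_0$ in the frame, is nonnegative outside it, and has the same $L$ patterns as $x_0$ almost everywhere.*

*Proof.* By Theorem 5.3 with $z=\lambda x_0$, it suffices to show that $|\hat y|$ is almost surely admissible for $y=\mu_lx_0$.

By Proposition 1.1(a), the Laurent polynomials of $y$ and $y^\star$ are coprime unless $y(j)=c\,\overline{y(p-j)}$ for all $j$, for some $c$ and $p$. In that case $y(j)y(p-j)$ has the same argument at all points of the support. For each $p$ this has probability zero, since there are support points $j$ and $j'\notin\{j,p-j\}$.

By Bézout's theorem, $\hat y$ therefore has finitely many zeros on $\mathbb T^2$. If there are none, $|\hat y|$ is bounded below. Otherwise apply the Łojasiewicz inequality to $|\hat y|^2$. ∎

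## 6. Conclusion and discussion

In the generality of [10], which allows any object of rank at least 2 in a known frame, uniqueness and the norm criterion have no quantitative versions with polynomial constants. At a fixed object with a sufficiently bright pixel, the residual that certifies a reconstruction is $\exp(-n^{1/d+o(1)})$. In two dimensions, once the support bound is dropped, neither positivity nor any finite number of random masks gives uniqueness in $\ell^2$.

The exponential lower bound needs a bright pixel and a loose support constraint, and its ghosts need not be nonnegative. It does not conflict with the good behavior observed in [10] for images that occupy much of the frame. Since the ghosts depend on the masks, it also leaves room for methods that exploit further prior information, such as sparsity.

Two questions remain. One is whether the factor $\log M$ in Corollary 4.3 can be removed. The other is whether one more pattern, which makes the system overdetermined, restores polynomial stability at these objects.

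## Appendix A. Proof of Proposition 2.3

Let $z$ be uniform on the unit circle and $(a,b)\neq(0,0)$. If $ab\ne0$, the angle $\phi$ between $a$ and $bz$ is uniform, and $|a+bz|\ge\max(|a|,|b|)\,|\sin\phi|$. Since $\mathbb E|\sin\phi|^{-1/2}\le2$,
$$\mathbb E|a+bz|^{-1/2}\le2\max(|a|,|b|)^{-1/2}.\tag{A.1}$$
This also holds when $ab=0$.

For any $\gamma\in\mathbb C$, subharmonicity gives $\mathbb E|1-\gamma z|^{1/2}\ge1$. As $|a+bz|\le2\max(|a|,|b|)$, it follows that
$$\mathbb E\Big|\frac1{a+bz}\Big|^{1/2}\le3\,\mathbb E\Big|\frac{1-\gamma z}{a+bz}\Big|^{1/2}.\tag{A.2}$$

The determinant $\Delta=\det(I-T\operatorname{diag}\nu)$ is affine in each $\nu(j)$ and equals 1 at $\nu=0$. Integrating one variable at a time with (A.1) gives $\mathbb E|\Delta|^{-1/2}\le2^{|Q|}$. So $u$ exists almost surely, and the moments $m_j=\mathbb E|u(j)|^{1/2}$ are finite.

The variable $\nu(j)$ occurs only in column $j$. By Cramer's rule, $u(j)=c/(a+b\nu(j))$, where $a,b,c$ do not depend on $\nu(j)$. Row $j$ of the equation reads
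$$\big(1-T(j,j)\nu(j)\big)u(j)=g(j)+\sum_{j'\ne j}T(j,j')\nu(j')u(j').$$
Applying (A.2) conditionally on the other variables, we obtain
$$m_j\le3|g(j)|^{1/2}+3\sum_{j'\ne j}|T(j,j')|^{1/2}m_{j'}.$$
Multiply by $e^{\tau|j-k|}$, use $|j-k|\le|j-j'|+|j'-k|$, and sum over $j$. The result is
$$\mathbb E[u]_{\tau,k}\le3[g]_{\tau,k}+\tfrac12\,\mathbb E[u]_{\tau,k}.$$
Since the left side is finite, the claim follows. ∎
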